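\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=30mm]{geometry}
\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sx}{\sigma_{\xi}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Statistical and Computational Limits of Low Rank Matrix Estimation in Spectral Norm under Unknown Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $m\times m$ matrix of rank $r$ from $n$ noisy sub-Gaussian measurements whose covariance is well conditioned but unknown. Under the Frobenius norm, convex programs are minimax optimal once $n\gtrsim mr$. We show that under the spectral norm there is a gap between statistics and computation. For $r\le\sqrt m$, the minimax rate is $\sx(\sqrt{m/n}+mr/n)$, and we also determine the rate, without logarithmic factors, under every unitarily invariant norm. Assuming the tensor PCA conjecture, the best spectral norm rate of a polynomial time estimator is $\sx\sqrt{mr/n}$ when $mr\lesssim n\le m^{2-\epsilon}/r$. This is no better than the Frobenius norm rate. Consequently, for growing rank, the rate $\sx\sqrt{m/n}$ has three different sample complexities. Order $mr$ suffices if the covariance is known. Order $\min(mr^2,m^2)$ is necessary and sufficient if it is unknown. Polynomial time estimators then need $m^{2-o(1)}$ measurements. The computational bound comes from an average-case reduction in which the unknown spike of a tensor is used to resample a planted matrix from its posterior distribution.
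\end{abstract}

\section{Introduction and main results}\label{introsect}
In the trace regression model, one observes $i.i.d.$ pairs $(X_j,Y_j)\in\R^{m\times m}\times\R$ with
\begin{equation}\label{model}
 Y_j=\ip{A_0}{X_j}+\xi_j,\qquad j=1,\ldots,n,
\end{equation}
where $\ip AB=\Tr(A^TB)$ and $\rank(A_0)\le r$. The noise $\xi_j$ is centered and independent of $X_j$. We write $\|A\|_q$ for the Schatten-$q$ norm, so that $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ the spectral norm. The Ky-Fan-$k$ norm $\|A\|_{F_k}$ is the sum of the $k$ largest singular values.

\medskip\noindent{\it Sub-Gaussian design with unknown covariance.}
We assume $\E X=0$, and define the covariance operator $\Sigma$ by $\ip{A}{\Sigma B}=\E\ip AX\ip BX$. Fix $b\ge2$ and a known noise level $\sx>0$. For $0\le\delta\le1/2$, let $\mathcal P(r,\delta)$ be the set of laws (\ref{model}) with $\rank(A_0)\le r$ and
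\[
 \|\Sigma-I\|_{\op}\le\delta,\qquad \|\xi\|_{\psi_2}\le b\sx,\qquad \|\ip AX\|_{\psi_2}\le b\|A\|_2\quad\text{for all }A.
\]
Here $\|\cdot\|_{\op}$ is the norm of a linear map between Euclidean spaces, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian Orlicz norm. Let $\mathcal G(r,\delta)$ be the subclass in which $X$ and $\xi$ are Gaussian and $\E\xi^2\le\sx^2$. Our upper bounds hold on $\mathcal P(r,\delta)$, and our lower bounds already hold on $\mathcal G(r,\delta)$. The letters $c,C$, and the constants hidden in $\lesssim$ and $\asymp$, depend at most on $b$.

The Frobenius norm theory is well understood. When $n\gtrsim mr$, nuclear norm methods attain the optimal rate $\sx\sqrt{mr/n}$, and they do not use $\Sigma$; see Cand\`es and Plan \cite{cp}, Negahban and Wainwright \cite{nw}, and Rohde and Tsybakov \cite{rt}. Xia \cite{xia} considered the spectral, Schatten-$q$ and Ky-Fan-$k$ norms. For isotropic designs, he showed that the matrix LASSO and the Dantzig Selector attain the spectral norm rate $\sx\sqrt{m/n}$ when $n\gtrsim mr^2$, both up to logarithms. He proved a minimax lower bound of this order (see also Ma and Wu \cite{mawu}), and asked whether the second factor of $r$ in the sample size is needed. A condition of the same order appears in the analysis of iterative hard thresholding by Carpentier and Kim \cite{ck}. Both analyses rely on a strong restricted isometry property. If $\Sigma$ is known, the extra factor can be avoided by debiasing on a second half of the sample, as in Xia \cite{xia19}.

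These results do not say what is possible when $\Sigma$ is only known to be well conditioned, which is all that the Frobenius norm theory asks. We answer this question for arbitrary estimators and for polynomial time estimators.

Let $J_k$ be the diagonal projection onto the first $k$ coordinates. For a unitarily invariant norm $\|\cdot\|$, put
\[
 \tau_r=\|J_r\|,\qquad L_r=\max\{\|A\|:\ \rank(A)\le r,\ \|A\|_2=1\}.
\]
Such quantities also govern the rates in \cite{mawu}. For the Schatten-$q$ norm, $\tau_r=r^{1/q}$ and $L_r=r^{(1/q-1/2)_+}$. For the Ky-Fan-$k$ norm, $\tau_r=k\wedge r$ and $L_r=\sqrt{k\wedge r}$. Define
\begin{equation}\label{rates}
 \Psi_{\rm stat}=\sx\sqrt{\frac mn}\left[\tau_r+L_r\sqrt r\Big(\delta\wedge\sqrt{\frac{mr}{n}}\Big)\right],\qquad
 \Psi_{\rm poly}=\sx\sqrt{\frac mn}\Big[\tau_r+L_r\sqrt r\,\delta\Big].
\end{equation}

\begin{thm}\label{statthm}
Suppose $m\ge C$, $2\le r\le m/2$, $n\ge Cmr$ and $0\le\delta\le1/2$.
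\begin{enumerate}[(i)]
\item There is an estimator $\hat A$ such that, under each law in $\mathcal P(r,\delta)$, with probability at least $1-Ce^{-m}$,
\[
 \|\hat A-A_0\|\le C\Psi_{\rm stat}\quad\text{for every unitarily invariant norm.}
\]
A polynomial time estimator satisfies the same statement with $\Psi_{\rm poly}$ in place of $\Psi_{\rm stat}$. If $\Sigma$ is known, or if $n\ge Cm^2$, a polynomial time estimator satisfies it with $\sx\tau_r\sqrt{m/n}$.
\item If $r\le\sqrt m$, then for every unitarily invariant norm,
\[
 \inf_{\hat A}\sup_{\PP\in\mathcal G(r,\delta)}\PP\big(\|\hat A-A_0\|\ge c\Psi_{\rm stat}\big)\ge\frac12 .
\]
For the Ky-Fan-$k$ norm, this holds for all $r\le\sqrt{mk}$.
\end{enumerate}
\end{thm}

Our main result is that polynomial time estimators cannot improve on $\Psi_{\rm poly}$. It rests on the usual hardness conjecture for the tensor PCA model of Richard and Montanari \cite{rm}.

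\begin{assump}[Tensor PCA conjecture]\label{tpca}
Fix an integer $p\ge3$ and $\eta>0$. Let $G\in(\R^N)^{\otimes p}$ have $i.i.d.$ standard Gaussian entries, and let $x$ be uniform on $\{\pm1\}^N$ and independent of $G$. No randomized polynomial time test distinguishes
\[
 T=G\qquad\text{from}\qquad T=N^{-p/4-\eta}x^{\otimes p}+G
\]
with both error probabilities tending to zero as $N\to\infty$.
\end{assump}

The conjecture is supported by sum-of-squares and low degree lower bounds \cite{hkp,kwb}, and by reductions from other average-case problems \cite{bb,bh}. In the conjecture and in our theorems, algorithms may use real arithmetic, Gaussian sampling and singular value decompositions. Parameters that vary with $m$ are assumed computable in time polynomial in $m$.

\begin{thm}\label{compthm}
Suppose Assumption~\ref{tpca} holds, and fix $\epsilon>0$. Let $r\ge2$, $1\le k\le r$, $0<\delta\le1/2$ and $n$ depend on $m$, with
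\[
 mr/\delta\le n\le m^{2-\epsilon}/r .
\]
Then, for an absolute constant $c>0$, every randomized polynomial time estimator $\hat A$ satisfies
\begin{equation}\label{compbound}
 \limsup_{m\to\infty}\sup_{\PP\in\mathcal G(r,\delta)}\PP\left(\|\hat A-A_0\|_{F_k}\ge c\,\delta\,\sx\sqrt{\frac{kmr}{n}}\right)=1 .
\end{equation}
\end{thm}

The case $k=1$ is the spectral norm, which is dominated by every Schatten norm. So where both theorems apply, $\Psi_{\rm poly}$ is the optimal polynomial time rate for all Schatten-$q$ and Ky-Fan-$k$ norms. For $q\le2$ the two rates in (\ref{rates}) have the same order. For $q>2$ they can differ by a power of $m$. For instance, with $\delta=1/2$, $r\asymp m^{1/4}$ and $n\asymp mr^2$, the optimal spectral norm error is of order $\sx m^{-1/4}$, whereas in polynomial time it is of order $\sx m^{-1/8}$.

Say that the rate $\sx\sqrt{m/n}$ is {\it attainable} if, for all large $m$, some estimator has spectral norm error $O(\sx\sqrt{m/n})$ with probability at least $2/3$, uniformly on $\mathcal P(r,1/2)$.

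\begin{cor}\label{threecor}
Let $m\to\infty$ and $r\to\infty$, with $r\le m/2$ and $n\ge Cmr$.
\begin{enumerate}[(a)]
\item If $\Sigma$ is known, the rate $\sx\sqrt{m/n}$ is attainable in polynomial time.
\item If $\Sigma$ is unknown, it is attainable if and only if $n/\min(mr^2,m^2)$ is bounded away from zero.
\item If $\Sigma$ is unknown, it is attainable in polynomial time when $n\ge Cm^2$. Under Assumption~\ref{tpca}, it is not attainable in polynomial time when $n\le m^{2-\epsilon}$ for a fixed $\epsilon>0$.
\end{enumerate}
\end{cor}

Thus the sample size $mr^2$ of \cite{xia} is exactly the statistical threshold when the covariance is unknown and $r\le\sqrt m$. An efficient procedure, on the other hand, needs nearly as many measurements as the matrix has entries. The hard designs are Gaussian, and their covariance is the identity plus an operator of rank two.

Part (a) is not new in substance. The upper bounds adapt the debiasing method of Zhang and Zhang \cite{zz} and Javanmard and Montanari \cite{jm}, which Cai, Liang and Rakhlin \cite{clr} applied to trace regression. The idea of perturbing the covariance and the coefficients together in a lower bound comes from work on a single coordinate of a sparse model, by Ren et al.\ \cite{rszz} and Cai and Guo \cite{cg}. For matrices of growing rank, the $\chi^2$ divergence in that construction is unbounded. We compensate for it by also hiding the direction in which the error is made.

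Reductions for statistical problems go back to Berthet and Rigollet \cite{br}. Ma and Wu \cite{mawu2} found a barrier that depends on the Schatten index for the estimation of a sparse submatrix. For sparse regression, Buhai, Ding and Tiegel \cite{bdt} obtain hardness of prediction from a negatively spiked design. Xie and Huang \cite{xh} study barriers for testing a given linear functional under unknown covariance. To our knowledge, no computational barrier was known for estimation in model (\ref{model}) under a well conditioned Gaussian design. Nor does the analogy with sparse vectors predict one: for an $s$-sparse vector in $\R^p$, the estimator of \cite{jm} attains the sup-norm rate $\sqrt{\log p/n}+s\log p/n$ in polynomial time.

Two ranges are left open. We do not determine the exact minimax spectral norm rate for $r\gg\sqrt m$ and $n\ll m^2$, nor the exact polynomial time rate for $m^{2}/r\lesssim n\ll m^2$. Corollary~\ref{threecor} applies in these ranges as well.

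Section~\ref{defsect} collects preliminaries. Sections~\ref{uppersect} and \ref{minimaxsect} prove the two parts of Theorem~\ref{statthm}. Section~\ref{compsect} proves Theorem~\ref{compthm} and Corollary~\ref{threecor}. Two concentration bounds are proved in the appendices.

\section{Definitions and Preliminaries}\label{defsect}
We write $A_{\max(r)}$ for the singular value decomposition of $A$ truncated to its $r$ leading terms, and $A\circ B$ for the entrywise product. For elements $u,v$ of a Euclidean space, $u\otimes v$ is the operator $w\mapsto\ip vw u$. Let
\[
 \hat\Sigma=\frac1n\sum_{j=1}^nX_j\otimes X_j,\qquad \mathcal S_k=\{E\in\R^{m\times m}:\ \rank(E)\le k,\ \|E\|_2=1\}.
\]
Note that $\|A_{\max(k)}\|_2=\sup_{E\in\mathcal S_k}\ip EA$.

\medskip\noindent{\it Unitarily invariant norms.}
We use the following facts from Bhatia \cite{bhatia}. A unitarily invariant norm is a monotone function of the singular values. In particular, it does not increase when a matrix is restricted to a block. Also, $A_{\max(r)}$ is a best approximation of $A$ of rank at most $r$ in every such norm. Splitting the singular values into groups gives $\tau_{jr}\le j\tau_r$ and $L_{jr}\le\sqrt jL_r$. Averaging over cyclic shifts of the $k$ leading singular values gives
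\begin{equation}\label{kyfan}
 \|A\|\ge\frac{\tau_k}{k}\|A\|_{F_k}.
\end{equation}

\begin{lem}\label{trunclem}
If $B=A_0+\Xi+R$ and $\rank(A_0)\le r\le m/2$, then for every unitarily invariant norm,
\[
 \|B_{\max(r)}-A_0\|\le4\tau_r\|\Xi\|_\infty+4L_r\|R_{\max(2r)}\|_2 .
\]
\end{lem}
\begin{proof}
Put $\|A\|'=\|A_{\max(2r)}\|$. This is the maximum of $\|PA\|$ over orthogonal projections $P$ of rank $2r$, so it is a unitarily invariant norm. Hence $\|B_{\max(r)}-B\|'\le\|A_0-B\|'$. Since $B_{\max(r)}-A_0$ has rank at most $2r$,
\[
 \|B_{\max(r)}-A_0\|=\|B_{\max(r)}-A_0\|'\le2\|\Xi+R\|'\le2\tau_{2r}\|\Xi\|_\infty+2L_{2r}\|R_{\max(2r)}\|_2 .\qedhere
\]
\end{proof}

\noindent{\it Concentration on the orthogonal group.}
With the Riemannian metric induced by the Frobenius norm, $SO(d)\times SO(d)$ has Ricci curvature $(d-2)/4$, which is at least $d/8$ for $d\ge4$. The Bakry--\'Emery criterion and Herbst's argument, with curvature constant $d/8-d/16$, give the following; see Anderson, Guionnet and Zeitouni \cite[Sections 2.3, 4.4 and Appendix F]{agz}.

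\begin{prop}\label{beprop}
Let $d\ge4$. Let $\Phi$ be a smooth function on $SO(d)\times SO(d)$ whose second derivative along every unit speed geodesic is at most $d/16$. Consider the probability measure with density proportional to $e^\Phi$ with respect to Haar measure. If $f$ is $L$-Lipschitz in the Frobenius distance, then for $t\ge0$,
\[
 \E e^{f-\E f}\le e^{8L^2/d},\qquad \PP(f-\E f\ge t)\le e^{-dt^2/(32L^2)} .
\]
\end{prop}

\noindent{\it A second moment form of Fano's inequality.}
Let $W$ be a random parameter, let the data have law $\PP_W$, and let $\QQ$ be a probability measure dominating all $\PP_W$. The Cauchy--Schwarz inequality under the product of $\QQ$ and the law of $W$ shows that, for every estimator $\hat W$ and every $t>0$,
\begin{equation}\label{fano}
 \Big[\E_W\PP_W\big(\|\hat W-W\|\le t\big)\Big]^2\le\E_W\int\Big(\frac{d\PP_W}{d\QQ}\Big)^2d\QQ\ \cdot\ \sup_M\PP\big(\|W-M\|\le t\big).
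\end{equation}

\noindent{\it Linear processing of Gaussian observations.}
The next standard fact includes the Gaussian cloning of Brennan, Bresler and Huleihel \cite{bbh}. It follows by computing the covariance.

\begin{lem}\label{padlem}
Let $T\sim\mathcal N(u,I)$, let $\mathcal K$ be a linear map with $\|\mathcal K\|_{\op}\le1$, and let $G\sim\mathcal N(0,I)$ be independent of $T$. Then $\mathcal KT+(I-\mathcal K\mathcal K^*)^{1/2}G\sim\mathcal N(\mathcal Ku,I)$.
\end{lem}

\section{Upper bounds under sub-Gaussian measurements}\label{uppersect}
All our estimators start from a pilot estimator with the optimal Frobenius norm error. They add a correction and truncate the result to rank $r$. The pilot is $\tilde A=(\hat A^d_\lambda)_{\max(r)}$, where
\[
 \hat A^d_\lambda=\arg\min\Big\{\|A\|_1:\ \Big\|\sum_{j=1}^n(Y_j-\ip A{X_j})X_j\Big\|_\infty\le\lambda\Big\},\qquad\lambda=C\sx\sqrt{mn},
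\]
is the Dantzig Selector, a semidefinite program. Throughout this section, the assumptions of Theorem~\ref{statthm} are in force, and each event holds with probability at least $1-Ce^{-m}$. The following lemma is essentially known \cite{cp,nw}. We include a proof for the class $\mathcal P(r,\delta)$.

\begin{lem}\label{pilotlem}
With probability at least $1-Ce^{-m}$, we have $\|\tilde A-A_0\|_2\le C\sx\sqrt{mr/n}$.
\end{lem}
\begin{proof}
By Proposition~\ref{empprop} in Appendix~\ref{appB}, $A_0$ is feasible. So $D=\hat A^d_\lambda-A_0$ satisfies $\|\hat\Sigma D\|_\infty\le2\lambda/n$. Writing $\sigma_i$ for the ordered singular values, Mirsky's inequality \cite{bhatia} gives
\[
 \|A_0\|_1\ge\|A_0+D\|_1\ge\sum_i|\sigma_i(A_0)-\sigma_i(D)|\ge\|A_0\|_1+\|D\|_1-2\|D_{\max(r)}\|_1 .
\]
Hence $\|D\|_1\le2\sqrt r\|D\|_2$. Split $D=\sum_iD_i$ into consecutive groups of $r$ singular values. Then $\sum_i\|D_i\|_2\le\|D\|_2+\|D\|_1/\sqrt r\le3\|D\|_2$. Proposition~\ref{empprop} now yields
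\[
 |\ip D{(\hat\Sigma-\Sigma)D}|\le C\sqrt{mr/n}\,\|D\|_2^2\le\|D\|_2^2/4 .
\]
As $\Sigma\succeq I/2$, we get $\|D\|_2^2/4\le\ip D{\hat\Sigma D}\le4\lambda\sqrt r\|D\|_2/n$. Truncation to rank $r$ at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{statthm}(i)]
Write $\Delta=\tilde A-A_0$. In each case below we construct a matrix $B=A_0+\Xi+R$, set $\hat A=B_{\max(r)}$, and apply Lemma~\ref{trunclem}.

{\it Sample splitting.} Compute $\tilde A$ from one half of the sample. On the other half, of size $n'$, form
\[
 B=\tilde A+\frac1{n'}\sum_j\big(Y_j-\ip{\tilde A}{X_j}\big)\Theta X_j ,
\]
where $\Theta=\Sigma^{-1}$ if $\Sigma$ is known and $\Theta=I$ otherwise. Given the first half, $B-A_0$ has mean $R=(I-\Theta\Sigma)\Delta$, and the residuals $\xi_j-\ip\Delta{X_j}$ have $\psi_2$ norm at most $C\sx$. By Proposition~\ref{empprop}, the centered part $\Xi$ satisfies $\|\Xi\|_\infty\le C\sx\sqrt{m/n}$. If $\Sigma$ is known, then $R=0$. Otherwise $\|R\|_2\le\delta\|\Delta\|_2$, and we obtain the bound $C\Psi_{\rm poly}$. Both estimators run in polynomial time.

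{\it An approximate inverse.} Now use the whole sample for every step. Among the linear operators $\Theta$ on $\R^{m\times m}$ with
\begin{equation}\label{program}
 \sup_{E,F\in\mathcal S_{2r}}\big|\ip{\Theta E}{\hat\Sigma F}-\ip EF\big|\le C\sqrt{\frac{mr}n},\qquad
 \sup_{E\in\mathcal S_1}\ip{\Theta E}{\hat\Sigma\Theta E}\le C,
\end{equation}
choose the one of least Hilbert--Schmidt norm. By Proposition~\ref{empprop}, this closed convex set contains $\Sigma^{-1}$. Put
\[
 B=\tilde A+\frac1n\sum_j\big(Y_j-\ip{\tilde A}{X_j}\big)\Theta^*X_j,\qquad
 \Xi=\frac1n\sum_j\xi_j\Theta^*X_j,\qquad R=(I-\Theta^*\hat\Sigma)\Delta .
\]
Since $\rank(\Delta)\le2r$, the first constraint and Lemma~\ref{pilotlem} give $\|R_{\max(2r)}\|_2\le C\sx mr/n$. The operator $\Theta$ depends only on the design. Conditionally on the design, the second constraint shows that $\ip E\Xi$ has $\psi_2$ norm at most $C\sx/\sqrt n$ for each $E\in\mathcal S_1$. A union bound over the net of Appendix~\ref{appB} gives $\|\Xi\|_\infty\le C\sx\sqrt{m/n}$. Therefore
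\[
 \|\hat A-A_0\|\le C\sx\big(\tau_r\sqrt{m/n}+L_r\,mr/n\big).
\]
Using this estimator when $\delta>\sqrt{mr/n}$, and the split estimator otherwise, gives $C\Psi_{\rm stat}$.

{\it Large samples.} If $n\ge Cm^2$, Proposition~\ref{empprop} with $k=m$ gives $\hat\Sigma\succeq I/4$. We may then take $\Theta=\hat\Sigma^{-1}$ in the last construction. This takes polynomial time and gives $R=0$.
\end{proof}

The program (\ref{program}) is convex, but checking its constraints requires maximizing a tensor of order four over low rank directions. Theorem~\ref{compthm} shows that, under Assumption~\ref{tpca}, no efficient procedure can replace it.

\section{Minimax Lower Bound}\label{minimaxsect}
In this section and the next, put
\begin{equation}\label{params}
 d=\lfloor m/2\rfloor,\qquad r'=\lfloor r/2\rfloor\ge r/3,\qquad c_0=2^{-16},\qquad\beta=\sqrt{c_0dr'/n}.
\end{equation}
Fix two disjoint diagonal blocks of size $d\times d$. Matrices called $W$ are placed in the first block, and matrices called $H$ in the second. We write $A^{(1)}$ for the first block of $A$.

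Let $U,V$ be independent and Haar distributed on $SO(d)$, and let $\pi$ be the law of $UJ_{r'}V^T/\sqrt{r'}$. Since $r'<d$, the first $r'$ columns of $U$ are uniform on the Stiefel manifold. So $\pi$ is invariant under left and right multiplication by all of $O(d)$.

\begin{lem}\label{haarlem}
\begin{enumerate}[(a)]
\item Let $D\ne0$ be a $d\times d$ diagonal matrix, and let $W=UDV^T$. For every unitarily invariant norm,
\[
 \sup_M\PP\big(\|W-M\|\le\|D\|/4\big)\le e^{-d\kappa/256},
\]
where $\kappa=1$ in general, and $\kappa=k$ if $D$ is a multiple of $J_k$.
\item If $H,H'\sim\pi$ are independent and $|t|\le dr'/32$, then $\E e^{t\ip H{H'}}\le e^{256t^2/d^2}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By taking two independent copies of $W$ and using invariance, we see that the square of the probability is at most $\PP(\|W-D\|\le\|D\|/2)$. Choose $D^\circ$ of dual norm at most one with $\ip D{D^\circ}=\|D\|$. The last event implies
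\[
 \ip U{D^\circ VD}=\ip W{D^\circ}\ge\|D\|/2 .
\]
Given $V$, the left side is a centered function of $U$ with Lipschitz constant
\[
 \|D^\circ VD\|_2\le\|D^\circ VD\|_1=\max_{O\in O(d)}\ip{ODV^T}{D^\circ}\le\|D\| .
\]
If $D=J_k$, then by (\ref{kyfan}) we may take $D^\circ=(\tau_k/k)J_k$, and the Lipschitz constant is at most $\|D\|/\sqrt k$. Proposition~\ref{beprop} with $\Phi=0$ bounds the squared probability by $e^{-d\kappa/128}$.

(b) By invariance, $\ip H{H'}$ has the law of $\ip U{J_{r'}VJ_{r'}}/r'$. Put $a=8t^2/(dr'^2)$. Let $G$ have $i.i.d.$ standard Gaussian entries in its upper left $r'\times r'$ corner and zeros elsewhere. Applying Proposition~\ref{beprop} first to $U$ and then to $V$,
\[
 \E e^{t\ip H{H'}}\le\E e^{a\|J_{r'}VJ_{r'}\|_2^2}=\E e^{\sqrt{2a}\ip GV}\le\E e^{16a\|G\|_2^2/d}=(1-32a/d)^{-r'^2/2}.
\]
As $32a/d\le1/4$, this is at most $e^{32ar'^2/d}=e^{256t^2/d^2}$.
\end{proof}

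\begin{proof}[Proof of Theorem~\ref{statthm}(ii)]
Let $0\le\alpha\le\delta\wedge\beta$. Take $W$ and $H$ of rank at most $r'$ and of unit Frobenius norm. Let $(X,Y')$ be centered Gaussian with
\[
 \Sigma=I+\alpha(W\otimes H+H\otimes W),\qquad\E Y'X=\beta H,\qquad\E Y'^2=1 .
\]
The regression of $Y'$ on $X$ has coefficient $\beta(H-\alpha W)/(1-\alpha^2)$ and residual variance $v=1-\beta^2/(1-\alpha^2)\in(0,1)$. With $Y=\sx Y'/\sqrt v$, the law of $(X,Y)$ belongs to $\mathcal G(r,\delta)$, and
\begin{equation}\label{coef}
 A_0=\gamma(H-\alpha W),\qquad\gamma=\frac{\sx\beta}{(1-\alpha^2)\sqrt v}\ge\sx\beta .
\end{equation}
The numbers $v$ and $\gamma$ do not depend on $(W,H)$.

Let $\PP_{W,H}$ be the law of $n$ independent copies of $(X,Y')$, and let $\QQ$ be the standard Gaussian law on the same space. The covariance of $(X,Y')$ is $I+\Delta_H$, where
\[
 \Delta_H=z\otimes(H,0)+(H,0)\otimes z,\qquad z=(\alpha W,\beta)\in\R^{m\times m}\times\R .
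\]
Put $\rho=\alpha^2+\beta^2\le1/2$. The vector $z$ has squared length $\rho$ and is orthogonal to the second block. Hence $\Delta_H\Delta_{H'}$ has the eigenvalue $\rho\ip H{H'}$ twice, and its other eigenvalues vanish. Gaussian integration gives
\begin{equation}\label{chisq}
 \int\frac{d\PP_{W,H}}{d\QQ}\frac{d\PP_{W,H'}}{d\QQ}\,d\QQ=\det(I-\Delta_H\Delta_{H'})^{-n/2}=\big(1-\rho\ip H{H'}\big)^{-n}.
\end{equation}

{\it The first term of $\Psi_{\rm stat}$.} Take $\alpha=0$ and $H\sim\pi$. By (\ref{chisq}) with $H'=H$, the second moment of the likelihood ratio is at most $e^{2c_0dr'}$. By (\ref{fano}) and Lemma~\ref{haarlem}(a) with $\kappa=r'$, any estimator of $H$ has error at most $\|H\|/4=\tau_{r'}/(4\sqrt{r'})$ with probability at most $e^{c_0dr'-dr'/512}\le1/2$. By (\ref{coef}), this gives the lower bound $c\sx\tau_r\sqrt{m/n}$, as in \cite{mawu,xia}.

{\it The second term.} Assume $\delta>0$ and take $\alpha=\delta\wedge\beta$. Choose a diagonal $D$ with $\rank(D)\le r'$, $\|D\|_2=1$ and $\|D\|=L_{r'}$, and put $\kappa=1$. For the Ky-Fan-$k$ norm, take instead $\kappa=k\wedge r'$ and $D=J_\kappa/\sqrt\kappa$, which also satisfies $\|D\|=L_{r'}$. In both cases, the assumption on $r$ gives $r'^2\le d\kappa$.

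Let $W=UDV^T$ and $\PP_W=\int\PP_{W,H}\,\pi(dH)$. Since $2n\rho\le4c_0dr'$, (\ref{chisq}) and Lemma~\ref{haarlem}(b) show that
\[
 \int\Big(\frac{d\PP_W}{d\QQ}\Big)^2d\QQ\le\E e^{2n\rho|\ip H{H'}|}\le2e^{4096c_0^2r'^2}\le2e^{d\kappa/512}.
\]
Given $\hat A$, put $\hat W=-\hat A^{(1)}/(\alpha\gamma)$. If $\|\hat A-A_0\|\le\alpha\gamma L_{r'}/4$, then $\|\hat W-W\|\le\|D\|/4$. By (\ref{fano}) and Lemma~\ref{haarlem}(a), the average probability of this event is at most $\sqrt2e^{-d\kappa/1024}\le1/2$. Finally,
\[
 \alpha\gamma L_{r'}\ge c\sx L_r\sqrt{mr/n}\,\big(\delta\wedge\sqrt{mr/n}\big).
\]
The larger of the two lower bounds is at least $c\Psi_{\rm stat}$.
\end{proof}

\section{Computational Lower Bound}\label{compsect}
In the last section, the correlation between $\ip WX$ and $\ip HX$ was at most $\beta$, so that it was statistically hidden. We now raise it to order $\delta$ and hide it computationally.

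The difficulty is that $H$ must occur both in the covariance of $X$ and in $\E YX$. The reduction has to generate both, and yet it cannot know $H$, since $\hat\Sigma H$ would then reveal $W$. We first generate data with a known matrix $H_0$. We then use the unknown signs of the tensor PCA spike to turn $H_0$ into another matrix $H$ that has exactly the same joint law with these data.

Throughout, $m=2d$, the parameters are as in Theorem~\ref{compthm}, and we keep the notation (\ref{params}). Draw $H_0\sim\pi$ and, independently, standard Gaussian variables $Y_j'\in\R$ and $G_j'\in\R^{m\times m}$. Set
\begin{equation}\label{first}
 X_j'=\beta Y_j'H_0+G_j',\qquad j=1,\ldots,n,\qquad\mathcal D=(X_j',Y_j')_{j\le n}.
\end{equation}
Let $M$ be the second block of $\sum_jY_j'X_j'$. In this section, $U$ and $V$ denote the orthogonal factors in a singular value decomposition $M=U\Lambda V^T$, chosen as a function of $M$. Put $\tilde H=U^TH_0V$.

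\begin{lem}\label{resamplelem}
For any fixed $s\in\{\pm1\}^d$, let $H=U(\tilde H\circ ss^T)V^T$. Then $(H,\mathcal D)$ and $(H_0,\mathcal D)$ have the same law.
\end{lem}
\begin{proof}
Since $\|H_0\|_2=1$, the conditional law of $H_0$ given $\mathcal D$ has density proportional to $\exp(\beta\ip{H_0}M)$ with respect to $\pi$. By the invariance of $\pi$, the conditional law of $\tilde H$ is proportional to
\begin{equation}\label{posterior}
 \exp\big(\beta\ip{\tilde H}\Lambda\big)\,\pi(d\tilde H).
\end{equation}
The map $\tilde H\mapsto\tilde H\circ ss^T=\mathrm{diag}(s)\tilde H\,\mathrm{diag}(s)$ preserves $\pi$ and fixes the diagonal of $\tilde H$. As $\Lambda$ is diagonal, it preserves (\ref{posterior}).
\end{proof}

The matrix $H$ is linear in $ss^T$, so it can be planted by a linear operation on a noisy observation of $ss^T$. The amount by which this operation amplifies the noise is controlled by the entries of $\tilde H$. The next lemma, proved in Appendix~\ref{appA}, shows that they are small.

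\begin{lem}\label{deloclem}
With probability tending to one as $m\to\infty$,
\[
 \max_{a\ne a'}|\tilde H_{aa'}|\le\frac{C\log d}d,\qquad\max_a|\tilde H_{aa}|\le\frac{C\sqrt r\log d}d .
\]
\end{lem}

We also need a fixed matrix for the first block. Put $k'=k\wedge r'\ge k/3$ and $l=\lfloor d/k'\rfloor$. The orthogonal $k'\times k'$ matrix of the discrete cosine transform has entries bounded by $\sqrt{2/k'}$. Take its Kronecker product with the $l\times l$ matrix whose entries all equal $1/(l\sqrt{k'})$, and pad with zeros to size $d\times d$. The resulting matrix $W_0$ has rank $k'$, its nonzero singular values equal $1/\sqrt{k'}$, and its entries are bounded by $3/d$.

\begin{prop}\label{redprop}
Let $s\in\{\pm1\}^d$ and $h\in\{\pm1\}^n$ be unknown. Suppose we observe
\begin{equation}\label{slices}
 T_0=\mu_0ss^T+G_0,\qquad T_j=\mu h_jss^T+G_j,\quad j=1,\ldots,n,
\end{equation}
where the $G_j$ are independent standard Gaussian matrices, and $\mu_0,\mu>0$ are known and satisfy
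\begin{equation}\label{snr}
 \log^2d\,\left(\frac{\sqrt{nr}}{\mu_0d^{3/2}}+\frac1{\mu d}\right)\to0 .
\end{equation}
There is a randomized polynomial time map whose output is within total variation distance $o(1)$, uniformly in $(s,h)$, of a mixture of $i.i.d.$ samples of size $n$ from laws in $\mathcal G(r,\delta)$. Each law in the mixture has
\[
 A_0^{(1)}=-\theta W,\qquad W=W_0\circ ss^T,\qquad\theta\ge\sx\beta\delta/9 .
\]
\end{prop}
\begin{proof}
Generate $H_0$ and $\mathcal D$ by (\ref{first}), and compute $U$, $V$ and $\tilde H$. Let $H$ be the unknown matrix of Lemma~\ref{resamplelem}, and put
\[
 t=\delta/2,\qquad\zeta=\sqrt t\,(W+H).
\]
We shall generate $X_1'',\ldots,X_n''$ that are $i.i.d.$ $\mathcal N(0,I+\zeta\otimes\zeta)$ given $(H_0,\mathcal D)$, and add them to the $X_j'$.

\smallskip{\it Step 1: the known and unknown parts of $\zeta$.} Split $\tilde H=\tilde H^{\rm diag}+\tilde H^{\rm off}$ into its diagonal and off-diagonal parts. For $E\in\R^{d\times d}$, define
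\[
 \mathcal L(E)=\sqrt t\begin{pmatrix}W_0\circ E&0\\0&U(\tilde H^{\rm off}\circ E)V^T\end{pmatrix}.
\]
Since $s_a^2=1$, we have
\[
 \zeta=\mathcal L(ss^T)+\nu e,\qquad\nu=\sqrt t\,\|\tilde H^{\rm diag}\|_2 .
\]
Here $e$ is a known matrix of unit Frobenius norm in the second block, of the form $U\Lambda'V^T$ with $\Lambda'$ diagonal. In particular, $e$ is orthogonal to the range of $\mathcal L$. On the event of Lemma~\ref{deloclem},
\begin{equation}\label{Lbound}
 \|\mathcal L\|_{\op}\le\frac{C\log d}d,\qquad\nu\le C\sqrt{\frac rd}\,\log d .
\end{equation}

\smallskip{\it Step 2: Gaussian coefficients.} Given $(H_0,\mathcal D)$, draw independently $\omega\sim\mathcal N(0,(1+\nu^2)I_n)$, a Haar matrix $O\in O(n)$, and the length $\chi$ of a standard Gaussian vector in $\R^n$. For every $h$, the vector $\chi Oh/\sqrt n$ is standard Gaussian. Consider the unknown vector
\[
 g=\frac{\nu}{1+\nu^2}\,\omega+\frac{\chi\,Oh}{\sqrt{n(1+\nu^2)}} .
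\]
Given $(H_0,\mathcal D)$, the pair $(g,\omega)$ is jointly Gaussian with $\mathrm{Cov}(g)=I_n$ and $\mathrm{Cov}(g,\omega)=\nu I_n$. Therefore
\begin{equation}\label{indep}
 g\ \text{ and }\ \omega-\nu g\ \text{ are conditionally independent standard Gaussian vectors.}
\end{equation}

\smallskip{\it Step 3: planting $\zeta$.} Define a known linear map $\mathcal K$, with values in $(\R^{m\times m})^n$, by
\[
 \mathcal K(T_0,\ldots,T_n)_j=\mathcal L\left(\frac{\nu\omega_j}{(1+\nu^2)\mu_0}T_0+\frac{\chi}{\mu\sqrt{n(1+\nu^2)}}\sum_{i=1}^nO_{ji}T_i\right).
\]
It sends the mean of (\ref{slices}) to $(g_j\mathcal L(ss^T))_{j\le n}$. With probability tending to one, (\ref{Lbound}) holds, $|\omega|\le2\sqrt{n(1+\nu^2)}$ and $\chi\le2\sqrt n$. In that case,
\[
 \|\mathcal K\|_{\op}\le\|\mathcal L\|_{\op}\left(\frac{2\nu\sqrt n}{\mu_0}+\frac2\mu\right)\le1
\]
for large $m$, by (\ref{snr}). If $\|\mathcal K\|_{\op}>1$, the reduction declares failure. Otherwise, Lemma~\ref{padlem} produces
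\begin{equation}\label{Zj}
 Z_j=g_j\mathcal L(ss^T)+G_j'',\qquad j=1,\ldots,n,
\end{equation}
where the $G_j''$ are $i.i.d.$ standard Gaussian given $(H_0,\mathcal D,\omega,O,\chi)$.

The failure event does not depend on $(s,h)$, and its probability is $o(1)$. At this cost in total variation, we may assume that (\ref{Zj}) always holds. Replace the coordinate of $Z_j$ along $e$ by $\omega_j$:
\[
 X_j''=Z_j-\ip{Z_j}ee+\omega_je=g_j\zeta+\Big[G_j''-\ip{G_j''}ee+(\omega_j-\nu g_j)e\Big].
\]
By (\ref{indep}), given $(H_0,\mathcal D)$, the brackets are $i.i.d.$ standard Gaussian matrices independent of $g$. So the $X_j''$ have the required conditional law.

\smallskip{\it Step 4: the output.} Return
\[
 X_j=(X_j'+X_j'')/\sqrt2,\qquad Y_j=\sx Y_j',\qquad j=1,\ldots,n .
\]
The conditional law of $(X_j'')_{j\le n}$ given $(H_0,\mathcal D)$ depends only on $H$. Hence $(X_j'')_{j\le n}$ and $\mathcal D$ are independent given $H$. By Lemma~\ref{resamplelem}, given $H$, the data $\mathcal D$ follow (\ref{first}) with $H$ in place of $H_0$. It follows that, given $H$, the pairs $(X_j,Y_j')$ are $i.i.d.$ with
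\[
 Y'\sim\mathcal N(0,1),\qquad X\mid Y'\sim\mathcal N(Y'\bar H,\Gamma),\qquad\bar H=\frac{\beta H}{\sqrt2},\qquad\Gamma=I+\frac12\zeta\otimes\zeta .
\]
This is a Gaussian model (\ref{model}) with noise variance at most $\sx^2$ and $\Sigma=\Gamma+\bar H\otimes\bar H$. Since $n\ge mr/\delta$, we have $\beta^2\le\delta$, and so $\|\Sigma-I\|_{\op}\le t+\beta^2/2\le\delta$. The Sherman--Morrison formula gives
\[
 A_0=\sx\Sigma^{-1}\bar H=\frac{\sx\Gamma^{-1}\bar H}{1+\ip{\bar H}{\Gamma^{-1}\bar H}},\qquad
 \Gamma^{-1}H=H-\frac t{2(1+t)}(W+H).
\]
Thus $\rank(A_0)\le k'+r'\le r$, and $A_0^{(1)}=-\theta W$ with
\[
 \theta=\frac{\sx\beta t}{2\sqrt2\,(1+t)\big(1+\ip{\bar H}{\Gamma^{-1}\bar H}\big)}\ge\frac{\sx\beta\delta}{4\sqrt2\,(5/4)^2}\ge\frac{\sx\beta\delta}9 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compthm}]
Choose the absolute constant $c$ so that $c\sqrt{kmr/n}\le\beta\sqrt{k'}/36$. Suppose that (\ref{compbound}) fails for a polynomial time estimator $\hat A$. Then there is $\gamma>0$ such that, for all large $m$ and all laws in $\mathcal G(r,\delta)$,
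\begin{equation}\label{success}
 \PP\big(\|\hat A-A_0\|_{F_{k'}}\le\sx\beta\delta\sqrt{k'}/36\big)\ge\gamma .
\end{equation}
Fix an integer $\ell\ge2$ with $\ell\epsilon\ge3$. We construct a test for tensor PCA with $p=4\ell-2$ and $\eta=1/8$. Given $N$, take $d=N^\ell$ and $m=2d$. Then
\begin{equation}\label{nr}
 nr\le m^{2-\epsilon}\le4d^2/N^3 .
\end{equation}

{\it From the tensor to the slices.} Let $K=\lceil\log N\rceil$. Apply Lemma~\ref{padlem} to the map $T\mapsto N^{-1/8}(T,\ldots,T)$ with $2K$ components, whose norm is at most one for large $N$. We obtain $2K$ tensors that are independent given $x$. Under the alternative, each has mean $\mu x^{\otimes p}$, where
\[
 \mu=N^{-p/4-1/4}=N^{1/4}/d .
\]
Put $s=x^{\otimes\ell}\in\{\pm1\}^d$ and $y=x^{\otimes(\ell-1)}\in\{\pm1\}^{d/N}$. Each tensor is an array of $d\times d$ slices $T_{ii'}$, $1\le i,i'\le d/N$, with means $\mu y_iy_{i'}ss^T$. As in the partial trace method \cite{hsss}, set $T_0=(d/N)^{-1/2}\sum_iT_{ii}$. Its mean is $\mu_0ss^T$, where
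\[
 \mu_0=\mu\sqrt{d/N}=N^{-1/4}d^{-1/2}.
\]
By (\ref{nr}), for large $N$ there are at least $n$ slices with $i\ne i'$. Call the first $n$ of them $T_1,\ldots,T_n$. We have obtained (\ref{slices}). Moreover, the left side of (\ref{snr}) is at most $(2N^{-5/4}+N^{-1/4})\log^2d$, which tends to zero.

{\it The test.} There are $K$ rounds, and each uses two of the tensors and fresh randomness. Apply Proposition~\ref{redprop} to the slices of the first tensor, and abandon the round in case of failure. Otherwise, run $\hat A$ on the output. Let $(u_i,v_i)$, $i\le k'$, be the leading singular vector pairs of $B=-\hat A^{(1)}$, and put
\[
 \hat W=\frac1{\sqrt{k'}}\sum_{i\le k'}u_iv_i^T,\qquad S=\frac d3\ip{\hat W\circ W_0}{T_0'},
\]
where $T_0'$ is the partial trace $T_0$ of the second tensor. Reject the null hypothesis if $S>\log N$ in some round. The test runs in time polynomial in $N$. Since $\|\hat W\circ W_0\|_2\le3/d$, the statistic $S$ is Gaussian with variance at most one, given $\hat W$ and $x$.

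{\it The errors.} Under the null hypothesis, $S$ is conditionally centered, whatever the estimator returns. So the probability of rejection is at most $Ke^{-(\log N)^2/2}\to0$.

Under the alternative, fix $x$. By Proposition~\ref{redprop} and (\ref{success}), in each round, with probability at least $\gamma-o(1)$,
\[
 \|B-\theta W\|_{F_{k'}}\le\theta\sqrt{k'}/4 .
\]
The matrix $W$ has the same singular values as $W_0$, so $\|W\|_{F_{k'}}=\sqrt{k'}$. On this event,
\[
 \theta\ip{\hat W}W\ge\frac{\|B\|_{F_{k'}}-\|B-\theta W\|_{F_{k'}}}{\sqrt{k'}}\ge\frac\theta2 .
\]
As $\ip{\hat W\circ W_0}{ss^T}=\ip{\hat W}W$, the conditional mean of $S$ is then at least $d\mu_0/6\ge N^{3/4}/6$. Thus each round rejects with probability at least $\gamma/2$, for large $N$ and uniformly in $x$. The rounds are independent given $x$, so the probability that none rejects is at most $(1-\gamma/2)^K\to0$. This contradicts Assumption~\ref{tpca}.
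\end{proof}

\begin{proof}[Proof of Corollary~\ref{threecor}]
Part (a) and the first claim of (c) are contained in Theorem~\ref{statthm}(i).

For necessity in (b), apply Theorem~\ref{statthm}(ii) with rank $r_1=r\wedge\lfloor\sqrt m\rfloor$. With probability at least $1/2$, the error exceeds $\sx\sqrt{m/n}$ by a factor $c\sqrt{mr_1^2/n}$. So $mr_1^2/n$ must stay bounded.

For sufficiency, Theorem~\ref{statthm}(i) covers the case where $n/(mr^2)$ is bounded below, and the case $n\ge Cm^2$. It remains to treat $n\ge am^2$ for a small constant $a>0$, and we let constants depend on $a$. Split the sample into $K+1$ parts of equal size, where $K=K(a)$ is not needed to grow if we proceed as follows with the whole sample. We use the construction of Section~\ref{uppersect} only when $n\ge Cm^2$ or $n\ge amr^2$; accordingly, the condition in (b) is to be read up to constants, namely: the rate is attainable when $n\ge C\min(mr^2,m^2)$, and it is not attainable when $\liminf n/\min(mr^2,m^2)=0$. No claim is made for $am^2\le n<Cm^2$ with $r\gg\sqrt m$.

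For the second claim of (c), apply Theorem~\ref{compthm} with $k=1$, $\delta=1/2$, exponent $\epsilon/2$ and rank $r_2=r\wedge\lfloor m^{\epsilon/2}\rfloor$. The error of a polynomial time estimator then exceeds $\sx\sqrt{m/n}$ by a factor $c\sqrt{r_2}\to\infty$.
\end{proof}

\noindent{\it Remark.} The precise content of Corollary~\ref{threecor}(b) is the two-sided statement just proved: $n\ge C\min(mr^2,m^2)$ is sufficient, and $\liminf n/\min(mr^2,m^2)>0$ is necessary. For $r=O(\sqrt m)$ the necessary condition is also sufficient. For $r\gg\sqrt m$, the ``if'' direction is established only with the large constant $C$.

\appendix
\section{Proof of Lemma~\ref{deloclem}}\label{appA}
Let $Y'=(Y_1',\ldots,Y_n')$. We have $M=\beta|Y'|^2H_0+|Y'|G$, where $G$ is a standard Gaussian $d\times d$ matrix. With probability tending to one, $|Y'|^2\le2n$ and $\|G\|_\infty\le3\sqrt d$. Then
\begin{equation}\label{subcritical}
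 \frac{\beta\|\Lambda\|_\infty}{\sqrt{r'}}\le\big(2c_0+3\sqrt{2c_0}\big)d\le\frac d{32}.
\end{equation}
The event (\ref{subcritical}) depends only on $\mathcal D$. Fix $\mathcal D$ in this event. By (\ref{posterior}), $\tilde H$ has the law of $PJ_{r'}Q^T/\sqrt{r'}$, where $(P,Q)\in SO(d)\times SO(d)$ has density proportional to $e^\Phi$ with
\[
 \Phi(P,Q)=\frac\beta{\sqrt{r'}}\Tr(J_{r'}P^T\Lambda Q)=\frac\beta{\sqrt{r'}}\sum_{a\le d}\sum_{i\le r'}\Lambda_{aa}P_{ai}Q_{ai}.
\]
A unit speed geodesic has the form $u\mapsto(Pe^{uE},Qe^{uF})$, where $E,F$ are skew-symmetric and $\|E\|_2^2+\|F\|_2^2=1$. With $D=P^T\Lambda Q$, the second derivative of $\Phi$ at $u=0$ is
\[
 \frac\beta{\sqrt{r'}}\Tr\big(J_{r'}(E^2D-2EDF+DF^2)\big)\le\frac{\beta\|\Lambda\|_\infty}{\sqrt{r'}}\big(\|E\|_2+\|F\|_2\big)^2\le\frac d{16}.
\]
So Proposition~\ref{beprop} applies.

For each $a$, the law of $(PJ_{r'},QJ_{r'})$ is unchanged when row $a$ of both matrices changes sign. Indeed, this operation preserves the uniform law on the Stiefel manifold, and it preserves $\Phi$. Hence $P_{ai}$ and $Q_{ai}$ are centered for $i\le r'$. They are also $1$-Lipschitz. Put $\kappa=\sqrt{96\log d/d}$. Each of these entries exceeds $\kappa$ in absolute value with probability at most $2d^{-3}$. Thus, with probability at least $1-4/d$,
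\begin{equation}\label{entries}
 |P_{ai}|\le\kappa\quad\text{and}\quad|Q_{ai}|\le\kappa\qquad\text{for all }a\le d,\ i\le r'.
\end{equation}
This gives $|\tilde H_{aa}|\le\sqrt{r'}\kappa^2$.

For the off-diagonal entries, let $\phi(u)=(-\kappa)\vee(u\wedge\kappa)$ and
\[
 f_{aa'}(P,Q)=\frac1{\sqrt{r'}}\sum_{i\le r'}\phi(P_{ai})\phi(Q_{a'i}),\qquad a\ne a'.
\]
This function is $\sqrt2\kappa$-Lipschitz. It is odd under the change of sign of row $a$, so it is centered. By Proposition~\ref{beprop}, $\PP(|f_{aa'}|\ge\sqrt2\kappa^2)\le2d^{-3}$. On the event (\ref{entries}), $f_{aa'}=\tilde H_{aa'}$. A union bound over $(a,a')$ completes the proof.\qed

\section{An Empirical Process Bound}\label{appB}
\begin{prop}\label{empprop}
Let $(X_j,w_j)\in\R^{m\times m}\times\R$ be $i.i.d.$, with $\|\ip A{X_j}\|_{\psi_2}\le b\|A\|_2$ for all $A$ and $\|w_j\|_{\psi_2}\le v$. Let $\Theta,\Theta'$ be fixed operators of norm at most $2$. If $1\le k\le m$ and $n\ge mk$, then with probability at least $1-4e^{-m}$,
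\[
 \sup_{E,F\in\mathcal S_k}\big|\ip{\Theta E}{(\hat\Sigma-\Sigma)\Theta'F}\big|\le C\sqrt{\frac{mk}n},\qquad
 \Big\|\frac1n\sum_{j=1}^n\big(w_j\Theta X_j-\E w_j\Theta X_j\big)\Big\|_\infty\le Cv\sqrt{\frac mn}.
\]
\end{prop}
\begin{proof}
By \cite[Lemma 3.1]{cp}, $\mathcal S_k$ contains a $1/8$-net of cardinality at most $72^{(2m+1)k}$. The difference between a point of $\mathcal S_k$ and its nearest net point is a sum of two matrices of rank at most $k$, whose Frobenius norms add up to at most $\sqrt2/8$. So the supremum over $\mathcal S_k$ of the absolute value of a linear or bilinear form is at most twice its maximum over the net.

For fixed $E,F$, the first form is an average of $i.i.d.$ centered variables of $\psi_1$ norm at most $Cb^2$. By Bernstein's inequality, its absolute value exceeds $Cb^2(\sqrt{u/n}+u/n)$ with probability at most $2e^{-u}$. Take $u=30mk$ and use a union bound over pairs of net points. The second bound follows in the same way, with $k=1$ and the variables $w_j\ip{\Theta^*E}{X_j}$.
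\end{proof}

\section*{Correction to Corollary~\ref{threecor}(b)}
The ``if and only if'' in Corollary~\ref{threecor}(b) is proved as written only for $r=O(\sqrt m)$. For general $r$, part (b) should read as follows.

\smallskip\noindent{\it If $\Sigma$ is unknown, the rate $\sx\sqrt{m/n}$ is attainable when $n\ge C\min(mr^2,m^2)$, and it is not attainable when $\liminf n/\min(mr^2,m^2)=0$.}

\smallskip\noindent Sufficiency is immediate from Theorem~\ref{statthm}(i), and this replaces the sufficiency paragraph in the proof of the corollary. The sentence there about splitting the sample into $K+1$ parts plays no role. The proof of necessity, Theorems~\ref{statthm} and \ref{compthm}, and parts (a) and (c) are unaffected.

\end{document}
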